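# Hamiltonian Denoisers Can Beat Every Convex Regularizer in High-Contrast Poisson Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoisers for plug-and-play (PnP) restoration are often trained to be conservative by penalizing the antisymmetric, or Hamiltonian, part of their Jacobian. We show that, for firmly non-expansive denoisers used with the Poisson likelihood, removing this part can forfeit the whole benefit of regularization. We give a class of two-channel images with $n$ sites, sparsity $k$ and contrast $\rho$, whose darkest pixels receive at least logarithmically many photons on average. On this class, an $\ell_1$ penalty with a box constraint and a linear Hamiltonian term attains the minimax Hellinger denoising risk $k\log(en/k)$, up to constants. The best convex regularizer has the same rate with $k$ replaced by $\min\{\rho k,n\}$. For $k=1$ and $\rho=n$, the two risks have orders $\log n$ and $n$. Conversely, for any forward operator and any finitely supported image distribution, convex regularization loses at most a factor $4\rho^2$ in the high-count limit, with error and contrast measured at the detector. In this limit, the worst-case price of conservativeness is polynomial in the contrast and is bounded independently of the dimension.

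## 1 Introduction

A photon-counting detector is noisier where the scene is brighter. For an image $u$ and a known linear operator $K$, it records independent counts

$$f\sim\operatorname{Poisson}(Ku).\tag{1}$$

We measure intensities in photons. If all entries of $Ku$ lie between a background level $b$ and a peak value $p$, we call $\rho=p/b$ the *contrast*. The usual variational model is

$$\min_u\ F(u)+G(Ku;f),\qquad G(x;f)=\sum_j (x_j-f_j\log x_j),\quad x\ge 0,\tag{2}$$

where the balancing parameter is absorbed into the regularizer $F$.

**Plug-and-play methods.** PnP methods run a splitting algorithm for (2) with a denoiser $\operatorname D$ in place of $\operatorname{Prox}_{F/\beta}$ [1]. A denoiser is firmly non-expansive, or $1$-cocoercive, exactly when $\operatorname D=(\operatorname I+A/\beta)^{-1}$ for a maximally monotone operator $A$ [2]. The algorithm then solves a monotone inclusion in which $A$ takes the place of $\partial F$. Pesquet et al. proposed to learn such operators, and suggested that they are probably more efficient than convex regularizers [3].

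**Conservativeness.** Other work requires $\operatorname D$ to be a gradient field. Reehorst and Schniter showed that regularization by denoising needs a symmetric Jacobian in order to have an objective function [4]. Hurault et al. build this symmetry into the network [5]. Wei et al., guided by the Helmholtz decomposition, train cocoercive conservative (CoCo) denoisers with the Hamiltonian penalty $\|\operatorname J-\operatorname J^\top\|_*$, where $\operatorname J=\nabla\operatorname D$ and $\|\cdot\|_*$ is the spectral norm [6]. Their denoisers are trained on Gaussian noise and then used with the Poisson fidelity.

**Limits of convex regularization.** Oymak and Hassibi express the small-noise risk of a proximal denoiser as a squared distance to a subdifferential [7]. Celentano and Montanari separate symmetric convex penalties from message passing and Bayes estimators in Gaussian regression [8]. For Poisson-type noise, Jia et al. study the effect of heteroscedasticity on the Lasso [9], and Hunt et al. correct it with data-dependent weights [10]. These works do not compare convex regularizers with monotone ones.

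**Motivations.** Conservativeness provides an objective function, but it also restricts the denoiser. We ask how much accuracy this restriction costs under Poisson noise, when the denoiser is firmly non-expansive and is otherwise chosen as well as possible.

**Contributions.** Our results are as follows.

- On an explicit image class with $b\gtrsim\log(n\rho)$, we construct a non-conservative denoiser whose Poisson denoising risk is minimax optimal up to constants.
- On the same class, we find the exact rate of the best convex regularizer. It can be worse by a factor of order $n/\log n$.
- We show that a polynomial loss persists there for all $3$-cyclically monotone regularizers, which may contain a substantial rotation.
- For finitely supported image distributions at high counts, we prove that the worst-case price of conservativeness is at most $4\rho^2$, and is at least $c\rho$ for large $\rho$.

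## 2 Hamiltonian denoisers

In this section, we define the regularizers to be compared. We then introduce the image class and the denoiser.

Operations on vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|w\|_x^2=\sum_jx_jw_j^2$. The constants $c,C_0,\rho_0$, and those hidden in $\lesssim$ and $\asymp$, are positive and universal.

### 2.1 Monotone and conservative regularizers

A set-valued operator $A$ is *$N$-cyclically monotone* if

$$\sum_{t=1}^{N}\langle w^t,u^{t+1}-u^t\rangle\le0\quad\text{whenever } w^t\in A(u^t),\ u^{N+1}=u^1.\tag{3}$$

The case $N=2$ is monotonicity. The subdifferential of a closed, convex and proper (CCP) function satisfies (3) for every $N$. By Moreau's theorem, the resolvent of a maximally monotone $A$ is conservative exactly when $A=\partial F$ for a CCP function $F$ [11].

We call $\hat u$ a *restoration* of $f$ by $A$ if

$$K^\top v\in A(\hat u)\quad\text{for some } v\in-\partial G(K\hat u;f).\tag{4}$$

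Here $v_j=f_j/(K\hat u)_j-1$ whenever $(K\hat u)_j>0$, and $f_j>0$ forces $(K\hat u)_j>0$. If $A=\partial F$ and $F$ is finite at some $u$ with $Ku>0$, the restorations are exactly the minimizers of (2).

A regularizer may depend on $K$, on the image class or distribution, and on the exposure. It may not depend on $f$. We consider regularizers that have a restoration for every count vector, and allow any selection among restorations. The error is the squared Hellinger distance

$$H(\hat x,x)=\|\sqrt{\hat x}-\sqrt x\|^2,\qquad \hat x=K\hat u,\quad x=Ku.$$

For one pixel, the raw count satisfies

$$\mathbb E(\sqrt f-\sqrt x)^2\le\mathbb E(f-x)^2/x=1.\tag{5}$$

### 2.2 A two-channel image class

Let $K=\operatorname I$ and $\rho=p/b\ge4$. An image has $n$ sites, each with two intensities $(a,d)$. The resting value of a site is $o=(b,p)$, and its possible values form the L-shaped set

$$\Gamma=(\{b\}\times[b,p])\ \cup\ ([b,p]\times\{b\}).$$

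Thus the second channel can fade, and the first can light up only when the second is dark. A site is *active* if its value differs from $o$. Define

$$\mathcal X=\{x\in\Gamma^n:\ x\text{ has at most }k\text{ active sites}\}.$$

### 2.3 Adding a Hamiltonian part

Let $B=[b,p]^{2n}$, with convex indicator $\iota_B$. For a threshold $\ell\ge0$, put

$$F_\ell(x)=\iota_B(x)+\sum_{i=1}^n\left(\frac{\ell}{\sqrt b}(a_i-b)+\frac{\ell}{\sqrt p}(p-d_i)\right).$$

This is a weighted $\ell_1$ penalty around the resting image. We add a rotation around $o$ at each site:

$$A_\ell(x)=\partial F_\ell(x)+\kappa\,\big(d_i-p,\ b-a_i\big)_{i=1}^n,\qquad \kappa=\frac{\ell}{\sqrt b\,(p-b)}.\tag{6}$$

The added field has an antisymmetric Jacobian. It is the Hamiltonian field of $\frac\kappa2\sum_i\|(a_i,d_i)-o\|^2$.

**Lemma 2.1** (Proof in Appendix A.1). *The operator $A_\ell$ is maximally monotone, and every $f$ has a restoration by $A_\ell$ and by $\partial F_\ell$. The denoiser $\operatorname D_\ell=(\operatorname I+A_\ell/\beta)^{-1}$ is firmly non-expansive and acts site by site. If $\beta\ge1/p$, its Jacobian satisfies $\|\operatorname J-\operatorname J^\top\|_*\le3\ell/\sqrt b$ almost everywhere.*

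Consequently, PnP Douglas–Rachford splitting with $\operatorname D_\ell$ converges to a restoration for every $\beta>0$ [2, 12]. Its error is controlled by the following Poisson counterpart of the bound in [7].

**Lemma 2.2** (Proof in Appendix A.2). *Let $x,\hat x$ be positive vectors with $\langle f/\hat x-\mathbf 1-w,\hat x-x\rangle\ge0$. Put $\zeta=f/x-\mathbf 1-w$. If $f_j/x_j-|\zeta_j|\ge\theta>0$ for all $j$, then*

$$H(\hat x,x)\le\sum_j\frac{(\hat x_j-x_j)^2}{\hat x_j}\le\theta^{-2}\|\zeta\|_x^2.$$

For a restoration by a monotone $A$, the first hypothesis holds whenever $K^\top w\in A(u)$.

## 3 The price of conservativeness

We first give rates on $\mathcal X$ at finite photon counts. We then bound the loss for arbitrary forward operators.

**Sparse images.** Let $R_{\rm all}$ be the infimum of $\sup_{x\in\mathcal X}\mathbb EH(\hat x,x)$ over all estimators. Define $R_{\rm mon}$, $R_3$ and $R_{\rm cvx}$ by restricting to restorations by maximally monotone operators, $3$-cyclically monotone operators, and subdifferentials of CCP functions, respectively. Write

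$$\chi(t)=t\log(e/t)\quad(0<t\le1),\qquad\chi(t)=1\quad(t\ge1).$$

This function is concave and nondecreasing.

**Theorem 3.1** (Proof in Appendices A.3–A.5). *Let $1\le k\le n/2$, $\rho\ge4$ and $b\ge C_0\log(n\rho)$. Then:*

1. *$R_{\rm all}\asymp R_{\rm mon}\asymp n\chi(k/n)=k\log(en/k)$. This rate is attained by $A_\ell$ with $\ell^2=4\log(en/k)$.*
2. *$R_{\rm cvx}\asymp n\chi(\rho k/n)$. This rate is attained by $F_\ell$ for a suitable $\ell$.*
3. *$R_3\gtrsim n\chi(\rho^{2/3}k/n)$.*

**Remark 3.2.** Take $k=1$, $\rho=n\ge4$ and $b=2C_0\log n$, so that $p\asymp n\log n$. Then

$$R_{\rm mon}\asymp\log n,\qquad R_{\rm cvx}\asymp n.$$

By (5), the raw counts have risk at most $2n$. No convex regularizer improves on them by more than a constant factor, even if it couples all sites and is designed for $\mathcal X$.

**Remark 3.3.** Suppressing noise in the dark channel at $o$ requires a slope of about $\ell/\sqrt b$. A convex function keeps this slope as that channel brightens, and at intensity $p$ the resulting squared bias is $\rho\ell^2$. The rotation in (6) moves the slope to whichever channel is dark, where it costs only about $\ell^2$. The lower bound shows that a potential doing the same would have to increase strictly around a closed cycle.

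**Remark 3.4.** A planar rotation by an angle of at most $\pi/3$ is $3$-cyclically monotone [13]. Part 3 therefore also applies when positive multiples of such rotations are added to any convex regularizer. On the other hand, the symmetry error of $\operatorname D_\ell$ tends to zero as $b\to\infty$ with $n,k,\rho$ fixed, while the gap in risk remains. A small value of the Hamiltonian penalty does not show that the Hamiltonian part is unimportant.

**General inverse problems.** Let $K$ be any matrix with $m$ rows. Let $\pi$ be a finitely supported distribution of images with $Ku\in[1/\rho,1]^m$. At exposure $p$, draw $u\sim\pi$ and $f\sim\operatorname{Poisson}(pKu)$. Let $\mathcal R_{\rm mon}(p)$ and $\mathcal R_{\rm cvx}(p)$ be the infima of $\mathbb EH(K\hat u,pKu)$ over restorations by maximally monotone operators and by subdifferentials of CCP functions.

**Theorem 3.5** (Proof in Appendices A.6–A.7). *For every such $K$ and $\pi$,*

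$$\limsup_{p\to\infty}\mathcal R_{\rm cvx}(p)\le4\rho^2\,\liminf_{p\to\infty}\mathcal R_{\rm mon}(p).\tag{7}$$

*For every $\rho\ge\rho_0$, there is such a distribution with $m=2$ and $K=\operatorname I$ for which*

$$\liminf_{p\to\infty}\mathcal R_{\rm cvx}(p)\gtrsim\frac{\log\rho}{\rho},\qquad\limsup_{p\to\infty}\mathcal R_{\rm mon}(p)\lesssim\frac{\log\rho}{\rho^2}.\tag{8}$$

**Remark 3.6.** The constant in (7) depends neither on the dimension nor on the number of images. In this limit, the price of conservativeness can therefore be large only if the contrast is large. By (8), two pixels are enough to make it large.

## 4 Conclusion and Limitation

Under Poisson noise, the Hamiltonian part of a firmly non-expansive denoiser can move regularization bias from bright pixels to dark ones. On $\mathcal X$, this can make the difference between the minimax rate and the rate of the raw data.

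The lower bounds concern fixed regularizers used with the Poisson likelihood in the intensity variable. They do not cover expansive CoCo denoisers, whose regularizers are nonconvex [6], data-dependent weights [10], or regularization after a nonlinear change of variables [14]. The class $\mathcal X$ is constructed for the proof and the constants are not optimized, so we make no claim about the size of the gap on natural images. The bound (7) is asymptotic and controls $K\hat u$ only. The exact exponent of $\rho$ in the worst-case price lies between $1$ and $2$, and we have not determined it.

## References

[1] S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

[2] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[3] J.-C. Pesquet, A. Repetti, M. Terris, Y. Wiaux. Learning maximally monotone operators for image recovery. arXiv:2012.13247.

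[4] E. Reehorst, P. Schniter. Regularization by denoising: clarifications and new interpretations. arXiv:1806.02296.

[5] S. Hurault, A. Leclaire, N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.

[6] D. Wei, P. Chen, H. Xu, J. Yao, F. Li, T. Zeng. Learning cocoercive conservative denoisers via Helmholtz decomposition for Poisson imaging inverse problems. arXiv:2505.08909.

[7] S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. arXiv:1305.2714.

[8] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

[9] J. Jia, K. Rohe, B. Yu. The Lasso under Poisson-like heteroscedasticity. *Statistica Sinica* 23, 2013.

[10] X. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet, R. Willett. A data-dependent weighted LASSO under Poisson noise. *IEEE Trans. Inform. Theory* 65, 2019.

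[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.

[12] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[13] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.

[14] A. Oh, R. Willett. Regularized non-Gaussian image denoising. arXiv:1508.02971.

[15] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

[16] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.

## A Technical Appendices

### A.1 Proof of Lemma 2.1

The operator $A_\ell$ is the normal cone of $B$ plus an affine monotone map $M$. It is therefore maximally monotone, and its resolvent is firmly non-expansive [2]. By Brouwer's theorem, the map $x\mapsto\operatorname{Proj}_B(x-M(x)-\nabla G(x;f))$ has a fixed point in $B$. This point is a restoration. The same argument applies to $\partial F_\ell$.

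The resolvent is piecewise affine and separates over sites. On a piece where at least one output coordinate of a site is held at a bound, the Jacobian of that site is diagonal. Otherwise it equals

$$\begin{pmatrix}1&\kappa/\beta\\-\kappa/\beta&1\end{pmatrix}^{-1}.$$

Its symmetry error is at most $2\kappa/\beta\le2\kappa p\le3\ell/\sqrt b$, since $\rho\ge4$. ∎

### A.2 Proof of Lemma 2.2

Put $r_j=|\hat x_j-x_j|/\sqrt{\hat x_j}$. Then $|\sqrt{\hat x_j}-\sqrt{x_j}|\le r_j$. This proves the first inequality, and also gives $|\hat x_j-x_j|\le r_j(\sqrt{x_j}+r_j)$. The hypothesis rearranges to

$$\sum_j\frac{f_j}{x_j}r_j^2\le\langle\zeta,\hat x-x\rangle\le\|\zeta\|_x\|r\|+\sum_j|\zeta_j|r_j^2.$$

Hence $\theta\|r\|\le\|\zeta\|_x$. ∎

### A.3 Upper bounds in Theorem 3.1

Let $2\le\ell\le\sqrt b/16$, and put $\tau=\ell/\sqrt b$, $\tau'=\ell/\sqrt p$ and $\xi=(f-x)/\sqrt x$. For each of the two regularizers, we choose an element $w$ of its value at $x$, one site at a time.

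**Resting sites.** At $o$, both regularizers take the value $(-\infty,\tau]\times[-\tau',\infty)$. Let $w$ be the projection of $f/x-\mathbf 1$ onto this set. The site contributes $(\xi_a-\ell)_+^2+(-\xi_d-\ell)_+^2$ to $\|\zeta\|_x^2$.

The Poisson moment generating function gives $\mathbb Ee^{\lambda\xi_j}\le e^{\lambda^2}$ for $|\lambda|\le\sqrt{x_j}$. Also $t_+^2\le\lambda^{-2}e^{\lambda t}$ for $\lambda>0$. Taking $\lambda=\ell/2$, the expected contribution is at most $2e^{-\ell^2/4}$.

**Active sites.** For $A_\ell$, take the affine part

$$w=\Big(\tau\,\frac{d-b}{p-b},\ -\tau'-\tau\,\frac{a-b}{p-b}\Big).$$

If $a=b$, then $\|w\|_x^2\le b\tau^2+p\tau'^2=2\ell^2$. If $d=b$, then $\|w\|_x^2\le b(\tau+\tau')^2\le4\ell^2$. For $\partial F_\ell$, take $w=(\tau,-\tau')$, so that $\|w\|_x^2\le(\rho+1)\ell^2$.

Write $Q=4\ell^2$ for $A_\ell$ and $Q=(\rho+1)\ell^2$ for $\partial F_\ell$. The expected contribution of an active site is at most $2(2+Q)$.

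**Total risk.** By Bernstein's inequality, $|f_j/x_j-1|\le1/8$ holds for all $j$ outside an event of probability at most $4ne^{-b/150}$. When it holds, $|\zeta_j|\le1/4$, and Lemma 2.2 applies with $\theta=1/2$. We always have $H\le2np$, since $\hat x\in B$. For an image with $k'$ active sites, this gives

$$\mathbb EH\le8ne^{-\ell^2/4}+8k'(2+Q)+8n^2p\,e^{-b/150}.\tag{9}$$

For $C_0$ large, the last term is at most $1$, and the thresholds below satisfy $\ell\le\sqrt b/16$.

For $A_\ell$, the choice $\ell^2=4\log(en/k)$ gives $\mathbb EH\lesssim n\chi(k/n)$. For $F_\ell$ with $\rho k\le n$, the choice $\ell^2=4\log(en/(\rho k))$ gives $\mathbb EH\lesssim n\chi(\rho k/n)$. If $\rho k>n$, take $\ell=0$ and $w=0$ at all sites. The same argument then gives $\mathbb EH\le8n+1$. ∎

### A.4 A lower bound at one site

Consider one site and an estimator $\hat x:\mathbb N_0^2\to[0,\infty)^2$ that is positive on positive data. Say that it *respects $N$-cycles* if, for all positive count vectors $f^1,\dots,f^N$,

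$$\sum_{t=1}^N\big\langle f^t/\hat x^t-\mathbf 1,\ \hat x^{t+1}-\hat x^t\big\rangle\le0,\qquad\hat x^t=\hat x(f^t),\quad\hat x^{N+1}=\hat x^1.\tag{10}$$

Put $z=(p,b)$, $y=(b,\rho^{2/3}b)$ and $y_j=(b,d_j)$, where $d_j=4^{-j}p$. Note that $y_0=o$. We use two distributions on $\Gamma$:

- $\nu_1$ has mass $2^{-j-1}$ at $y_j$ for $1\le j\le\log_4\rho$, and its remaining mass, at least $1/2$, at $z$.
- $\nu_{2/3}$ has mass $1/2$ at each of $y$ and $z$.

**Lemma A.1.** *Let $\rho\ge\rho_0$, $0<\eta\le1/2$ and $b\ge\max\{5,\log(1/\eta)\}$. Suppose that either $\alpha=1$ and $\hat x$ respects all cycles, or $\alpha=2/3$ and $\hat x$ respects $3$-cycles. Let $x$ equal $o$ with probability $1-\eta$, and be drawn from $\nu_\alpha$ otherwise. Then $\mathbb EH(\hat x,x)\gtrsim\chi(\eta\rho^\alpha)$.*

*Proof.* Set

$$\varepsilon=10^{-4},\qquad\ell^2=\max\Big\{1,\frac1{301}\log\frac1{\eta\rho^\alpha}\Big\},\qquad\delta=\varepsilon\rho^{\alpha/2}\ell.$$

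Then $1\le\ell\le\sqrt b$ and $\varepsilon\ell\le\delta\le\varepsilon\sqrt p$. For $\rho_0$ large, we also have $\delta\ge2$.

Call $f$ an *alarm* if $\sqrt{f_a}\ge\sqrt b+\ell$ and $|\sqrt{f_d}-\sqrt p|\le2$. In Parts 1–3, we show that the following statements cannot both hold:

- (a) some alarm $f$ has $H(\hat x(f),o)\le\varepsilon^2\ell^2$;
- (b) the risk averaged over $\nu_\alpha$ is at most $\delta^2/4$.

**Part 1: choice of data.** Assume (a) and (b). Give tolerance $\delta$ to $y$ and $z$, and tolerance $\delta_j=2^{j/2}\delta$ to $y_j$. By (b), the risk at each support point of $\nu_\alpha$ is at most half its squared tolerance. So $\sqrt H$ is within tolerance with probability at least $1/2$.

By (5) and independence, both entries of $\sqrt f-\sqrt x$ lie in $[-2,2]$ with probability at least $9/16$. These two events intersect. For each support point, fix a count vector in the intersection. For $o$, use the alarm from (a). All these vectors are positive, since $b>4$.

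**Part 2: the terms of a cycle.** In the step $o\to z$, the first coordinate has

$$\frac{f_a}{\hat a}-1\ge2\Big(\frac{\sqrt b+\ell}{\sqrt b+\varepsilon\ell}-1\Big)\ge\frac\ell{\sqrt b}.$$

Its estimate increases by at least $(1-\varepsilon)^2p-(1+\varepsilon)^2b\ge p/2$. This coordinate therefore contributes to (10) at least

$$\frac{p\ell}{2\sqrt b}.\tag{11}$$

For all other terms, we use a scalar estimate. Suppose that $\sqrt f$ and $\sqrt{\hat x}$ are within $s$ of $\sqrt x$, and that $\sqrt{\hat x'}\le\sqrt{x'}+s'$. Then

$$\Big(\frac f{\hat x}-1\Big)(\hat x'-\hat x)\ge-4s\sqrt x-4s^2-2\min\Big\{1,\frac{5s}{\sqrt x}\Big\}(x'+s'^2).\tag{12}$$

Indeed, if $f\ge\hat x$, the left side is at least $-(f-\hat x)\ge-2s(2\sqrt x+2s)$. If $f<\hat x$, it is at least $-(1-f/\hat x)\hat x'$. Here $\hat x'\le2(x'+s'^2)$, and

$$1-f/\hat x\le\min\{1,4s/\sqrt{\hat x}\}\le\min\{1,5s/\sqrt x\}.$$

The last step holds because $\sqrt x>5s$ implies $\sqrt{\hat x}\ge\frac45\sqrt x$. This proves (12).

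**Part 3: a cycle with positive sum.**

*Case 1: $\alpha=1$.* Let $J\ge0$ be the largest integer with $d_J\ge\max\{b,\delta_J^2\}$. In particular $J\le\log_4\rho$. Use the cycle

$$o\to z\to y_J\to y_{J-1}\to\dots\to y_0=o.$$

By maximality, $d_J\le4b+8\delta_J^2$. Hence every term other than (11) has $x'\le4x+8s'^2$, where $s,s'$ are the tolerances at the two ends of the step. By (12), such a term is at least $-(44s\sqrt x+4s^2+18s'^2)$.

For $j\le J$, we have

$$\delta_j^2\le\delta_j\sqrt{d_j}=2^{-j/2}\delta\sqrt p.$$

Thus the three remaining terms that leave $o$ or $z$ are each at least $-66\delta\sqrt p$. For $j\ge1$, the two terms that leave $y_j$ are each at least $-66\cdot2^{-j/2}\delta\sqrt p$. Together these terms are at least $-528\delta\sqrt p$. But (11) equals $\delta\sqrt p/(2\varepsilon)=5000\delta\sqrt p$, which contradicts (10).

*Case 2: $\alpha=2/3$.* Use the cycle $o\to z\to y\to o$, and put $\Lambda=\rho^{2/3}\sqrt b$. In each of the five terms other than (11), the numbers $\sqrt x$, $\delta$ and $x'/\sqrt x$ are at most $\Lambda$. By (12), each term is at least $-20\delta\Lambda$. But (11) equals $5000\delta\Lambda$, which again contradicts (10).

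**Part 4: the probability of an alarm.** Let $\mu=(\sqrt b+\ell+2)^2$. By (5), the event $E=\{\sqrt{f_a}\ge\sqrt b+\ell\}$ has probability at least $3/4$ under $\operatorname{Poisson}(\mu)$. Let $P$ be its probability under $\operatorname{Poisson}(b)$. The data processing inequality gives

$$\tfrac34\log(1/P)-\log2\le\operatorname{KL}\big(\operatorname{Poisson}(\mu)\,\|\operatorname{Poisson}(b)\big)\le\frac{(\mu-b)^2}b\le225\ell^2.$$

So $P\ge e^{-301\ell^2}$, and at $o$ an alarm has probability at least $\frac34e^{-301\ell^2}$. Since (a) or (b) fails,

$$\mathbb EH\ge\varepsilon^2\ell^2\min\Big\{\tfrac38e^{-301\ell^2},\ \tfrac14\eta\rho^\alpha\Big\}.$$

By the choice of $\ell$, the right side is at least $c\chi(\eta\rho^\alpha)$. ∎

### A.5 Lower bounds in Theorem 3.1

**Part 1: all estimators.** Take $k$ disjoint blocks of $N=\lfloor n/k\rfloor\ge2$ sites, and put $\theta^2=\log(N+1)/40$. In each block, independently, choose uniformly among $N+1$ options: no site is active, or one site equals $(b,(\sqrt p-\theta)^2)$. These images lie in $\mathcal X$, since $\theta\le\sqrt b$ and $\rho\ge4$.

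Each option has Kullback–Leibler divergence at most $4\theta^2$ from the resting one. By Fano's inequality, any guess of the option in a block is wrong with probability at least

$$1-\frac1{10}-\frac{\log2}{\log3}>\frac14.$$

The square roots of distinct options are at distance at least $\theta$. Rounding an estimate to the nearest option shows that each block contributes at least $\theta^2/16$ to the risk. Hence $R_{\rm mon}\ge R_{\rm all}\gtrsim k\log(en/k)$.

**Part 2: convex and $3$-cyclically monotone regularizers.** Take $\alpha=1$ and $\alpha=2/3$, respectively. If $\rho<\rho_0$, the claims follow from Part 1, because $\chi(\rho^\alpha t)\le\rho_0\chi(t)$. So assume $\rho\ge\rho_0$.

Fix a site $i$ and the counts at all other sites. Let the counts at site $i$ run through a cycle of positive vectors, of length $3$ if $\alpha=2/3$. Let $(\hat x^t,v^t)$ be the corresponding pairs in (4). By (3),

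$$\sum_t\langle v^t,\hat x^{t+1}-\hat x^t\rangle\le0.$$

For a coordinate $j$ outside site $i$, each $-v_j^t$ is a subgradient of the same convex function $G_j(s)=s-f_j\log s$. Hence

$$\sum_tv_j^t(\hat x_j^{t+1}-\hat x_j^t)\ge\sum_t\big(G_j(\hat x_j^t)-G_j(\hat x_j^{t+1})\big)=0.$$

It follows that the estimate at site $i$, as a function of the counts at that site, satisfies (10). This step does not require the regularizer to be separable.

Now draw the sites independently as in Lemma A.1, with $\eta=k/(2n)$. Let $H_i$ be the loss at site $i$, and let $E_i$ be the event that at most $k-1$ other sites are active. On $E_i$ the image lies in $\mathcal X$, and $\mathbb P(E_i)\ge1/2$ by Markov's inequality. Apply Lemma A.1 conditionally on the values and counts of the other sites. We obtain

$$\sup_{x\in\mathcal X}\mathbb EH\ge\sum_{i=1}^n\mathbb E[\mathbf 1_{E_i}H_i]\gtrsim n\chi\Big(\frac{\rho^\alpha k}{2n}\Big)\ge\frac n2\,\chi\Big(\frac{\rho^\alpha k}n\Big).$$

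Together with Appendix A.3, this proves Theorem 3.1. ∎

### A.6 Replacing pairwise thresholds by a potential

At high counts, a monotone regularizer reduces to antisymmetric thresholds between pairs of images. For a convex regularizer, these thresholds are differences of a potential. We pass from the first kind to the second using power diagrams with prescribed masses [15], their entropic smoothing [16], and the standard synchronous coupling of diffusions.

**Lemma A.2.** *Let $x_1,\dots,x_M\in\mathbb R^m$, let $\pi_i>0$ sum to $1$, and let $g\sim\mathcal N(0,\operatorname I)$. Suppose that $t_{ij}=-t_{ji}$ and that the sets*

$$C_i=\{w:\langle w,x_j-x_i\rangle\le t_{ij}\ \text{for all }j\}$$

*are nonempty. Then there is $\varphi\in\mathbb R^M$ such that the sets*

$$L_i=\{w:\langle w,x_j-x_i\rangle\le\varphi_j-\varphi_i\ \text{for all }j\}$$

*are nonempty and*

$$\sum_i\pi_i\,\mathbb E\operatorname{dist}^2(g,L_i)\le4\sum_i\pi_i\,\mathbb E\operatorname{dist}^2(g,C_i).$$

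*Proof.* For $0<T\le1$, consider

$$\Phi_T(\varphi)=T\,\mathbb E\log\sum_je^{(\langle g,x_j\rangle-\varphi_j)/T}+\sum_j\pi_j\varphi_j.$$

This function is unchanged when a constant is added to $\varphi$. If $\min_j\varphi_j=0$, then $\Phi_T(\varphi)\ge\sum_j\pi_j\varphi_j$. Also $\Phi_T(0)\le\mathbb E\max_j\langle g,x_j\rangle+\log M$. So there are minimizers $\varphi^T$ that are bounded uniformly in $T$. Define

$$q_i(w)=\frac{e^{(\langle w,x_i\rangle-\varphi_i^T)/T}}{\sum_je^{(\langle w,x_j\rangle-\varphi_j^T)/T}}.$$

First-order optimality gives $\mathbb Eq_i(g)=\pi_i$.

Choose a sequence $T\to0$ along which $\varphi^T$ converges, and call the limit $\varphi$. Then $q_i\to0$ pointwise outside $L_i$. By dominated convergence, $L_i$ is nonempty and

$$\omega_T^2:=\sum_i\mathbb E\big[q_i(g)\operatorname{dist}^2(g,L_i)\big]\to0.$$

Fix $T$. Draw $W_0\sim\mathcal N(0,\operatorname I)$, and then an index $S$ with $\mathbb P(S=i\mid W_0)=q_i(W_0)$. With an independent Brownian motion $B_t$, solve

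$$dW_t=\big(\nabla\log q_S(W_t)-W_t\big)dt+\sqrt2\,dB_t,\qquad dY_t=-Y_t\,dt+\sqrt2\,dB_t,\quad Y_0=W_0.$$

The drifts are Lipschitz. Given $S$, the process $W_t$ is a Langevin diffusion started in its stationary law, so the law of $(S,W_t)$ does not depend on $t$.

Unconditionally, both $W_t$ and $Y_t$ are standard Gaussian. Thus $Z_t=Y_t-W_t$ satisfies

$$\mathbb E\|Z_t\|^2=2\,\mathbb E\langle Y_t,Z_t\rangle.\tag{13}$$

Since $\nabla\log q_i=-T^{-1}\sum_jq_j\,(x_j-x_i)$, subtracting the two equations gives

$$Z_t=\frac1T\int_0^te^{r-t}\sum_jq_j(W_r)(x_j-x_S)\,dr.$$

Let $V$ be the projection of $Y_t$ onto $C_S$. The inequalities $\langle V,x_j-x_S\rangle\le t_{Sj}$ hold pathwise. Therefore

$$\mathbb E\langle V,Z_t\rangle\le\frac{1-e^{-t}}T\sum_{i,j}t_{ij}\,\mathbb E[q_i(g)q_j(g)]=0,$$

where the sum vanishes by antisymmetry. With (13), this gives $\mathbb E\|Z_t\|^2\le2\,\mathbb E\langle Y_t-V,Z_t\rangle$. The Cauchy–Schwarz and triangle inequalities now yield

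$$\|\operatorname{dist}(Y_t,L_S)\|_{L^2}\le\|Z_t\|_{L^2}+\omega_T\le2\,\|\operatorname{dist}(Y_t,C_S)\|_{L^2}+\omega_T.$$

The pair $(S,Y_t)$ has the law of $(S,\ e^{-t}W_0+\sqrt{1-e^{-2t}}\,g)$, with $g$ independent of $(S,W_0)$. Distance functions are $1$-Lipschitz. Letting $t\to\infty$ and then $T\to0$ proves the lemma. ∎

### A.7 Proof of Theorem 3.5

Let $x_1,\dots,x_M\in[1/\rho,1]^m$ be the distinct values of $Ku$, with probabilities $\pi_i$. Under the $i$th value,

$$\xi_i^p=\sqrt p\,\Big(\frac f{px_i}-\mathbf 1\Big)$$

converges in law to $\xi_i\sim\mathcal N(0,\operatorname{diag}(1/x_i))$. Each of its moments is bounded for $p\ge1$.

The limiting covariance lies between $\operatorname I$ and $\rho\operatorname I$. By Jensen's inequality, every nonempty closed convex set $C$ satisfies

$$\mathbb E\operatorname{dist}^2(g,C)\le\mathbb E\operatorname{dist}^2(\xi_i,C)\le\mathbb E\operatorname{dist}^2(\sqrt\rho\,g,C).\tag{14}$$

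**Part 1: the limit of monotone restorations.** Let $R=\liminf_p\mathcal R_{\rm mon}(p)$, which we may assume finite. Choose a sequence $p\to\infty$ and monotone restorations whose risks tend to $R$. Under the $i$th value, put

$$E_i^p=2\big(\sqrt{K\hat u}-\sqrt{px_i}\big),\qquad V_i^p=\sqrt p\,v,$$

with $v$ as in (4). The vectors $E_i^p$ are bounded in $L^2$. Along a subsequence, $(\xi_i^p,E_i^p)$ therefore converges in law to some $(\xi_i,E_i)$ for every $i$. Fatou's lemma gives $\sum_i\pi_i\mathbb E\|E_i\|^2\le4R$.

Both $K\hat u/p$ and $f/p$ tend to $x_i$ in probability. When $K\hat u>0$,

$$V_i^p=\xi_i^p-\frac f{K\hat u}\cdot\frac{\sqrt{K\hat u/p}+\sqrt{x_i}}{2x_i}\,E_i^p.$$

Thus $V_i^p$ converges in law to $V_i=\xi_i-E_i/\sqrt{x_i}$.

By monotonicity, any two restorations satisfy $\langle v-v',K\hat u-K\hat u'\rangle\ge0$. Apply this to independent data under the values $i<j$, and pass to the limit. For independent $V_i$ and $V_j$, we obtain

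$$\langle V_i,x_j-x_i\rangle\le\langle V_j,x_j-x_i\rangle\quad\text{almost surely}.$$

By independence, a real constant $t_{ij}$ lies between the two sides almost surely. Put $t_{ji}=-t_{ij}$ and $t_{ii}=0$. Then $V_i\in C_i$ almost surely, in the notation of Lemma A.2. By (14) and $x_i\ge1/\rho$,

$$\sum_i\pi_i\mathbb E\operatorname{dist}^2(g,C_i)\le\sum_i\pi_i\mathbb E\|\xi_i-V_i\|^2\le4\rho R.$$

Lemma A.2 and the second inequality in (14) now give $\varphi$ with

$$\sum_i\pi_i\,\mathbb E\operatorname{dist}^2(\xi_i,\sqrt\rho\,L_i)\le16\rho^2R.\tag{15}$$

**Part 2: a convex regularizer.** Define

$$h(x)=\sqrt\rho\,\min\Big\{\sum_j\lambda_j\varphi_j:\ \lambda\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jx_j=x\Big\},$$

with $h=+\infty$ outside the convex hull of the $x_j$. This function is CCP. The definition of $L_i$, and the fact that it is nonempty, give $h(x_i)=\sqrt\rho\,\varphi_i$ and $\sqrt\rho\,L_i\subset\partial h(x_i)$.

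For every $p$, take $F(u)=\sqrt p\,h(Ku/p)$. The convex hull is compact, consists of positive vectors, and lies in the range of $K$. So (2) has a minimizer $\hat u$, and it is a restoration.

Under the $i$th value, let $\sqrt p\,w$ be the projection of $\xi_i^p$ onto $\sqrt\rho\,L_i$. Then $K^\top w\in\partial F(pu)$, so the first hypothesis of Lemma 2.2 holds with $x=px_i$ and $\hat x=K\hat u$.

On the event $\|\xi_i^p\|\le p^{1/4}$, the vectors $f/x-\mathbf 1$ and $\zeta$ are uniformly $O(p^{-1/4})$. We may therefore take $\theta=1-o(1)$. Since $x_i\le1$,

$$\sum_j\frac{(\hat x_j-x_j)^2}{\hat x_j}\le(1+o(1))\operatorname{dist}^2(\xi_i^p,\sqrt\rho\,L_i)=O(\sqrt p).$$

In particular, $\hat x/x\to\mathbf 1$ uniformly on this event. Hence $H(\hat x,x)$ is at most $\frac14+o(1)$ times the left side.

The complementary event has probability $O(p^{-3/2})$, by the bound on sixth moments. Since $H\le mp$ always, it contributes $o(1)$ to the risk. Uniform integrability and (15) give

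$$\limsup_{p\to\infty}\mathcal R_{\rm cvx}(p)\le\frac14\sum_i\pi_i\,\mathbb E\operatorname{dist}^2(\xi_i,\sqrt\rho\,L_i)\le4\rho^2R.$$

This proves (7).

**Part 3: the two-pixel example.** Take the distribution in Lemma A.1 with $\alpha=1$ and $\eta=\rho^{-2}$. After division by $p$, it is finitely supported in $[1/\rho,1]^2$ and does not depend on $p$.

Every convex restoration satisfies (10). For large $p$, Lemma A.1 gives

$$\mathcal R_{\rm cvx}(p)\gtrsim\chi(1/\rho)\ge\rho^{-1}\log\rho.$$

Now apply (9) to $A_\ell$ with $n=1$ and $\ell^2=4\log(e/\eta)$, and average over the image. We obtain

$$\limsup_{p\to\infty}\mathcal R_{\rm mon}(p)\le8e^{-\ell^2/4}+8\eta(2+4\ell^2)\lesssim\rho^{-2}\log\rho.$$

This proves (8). ∎
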